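# How Many Phases Does Block-Level Sampling Need for Equi-Depth Histograms?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of disk blocks needed to build an accurate histogram depends on the layout of the table. Chaudhuri, Das and Srivastava proposed to predict this number from a pilot sample, replacing repeated doubling by two phases of sampling. We show that for equi-depth histograms, no two-phase method is both accurate and economical on every layout. Consider $k$ buckets, $b$ tuples per block and a constant variance-error target, and let $\beta=\min\{b,\sqrt k\}$. We measure overhead against the number of blocks the layout requires, counted as at least $k/\beta$. For large $k$, every $t$-phase algorithm has overhead $\Omega(\beta^{1/t}/(t^2\log k))$. Given any constant slack in the target, overhead $O(\beta^{1/t})$ is achievable. With this slack and $b\ge\sqrt k$, constant overhead takes $\Theta(\log k)$ phases. We also analyze cross-validation for equi-depth histograms without assuming fixed separators. Extrapolating its expected squared error is always safe up to constants, but can overestimate the required sample by a factor $\Omega(\beta)$.

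## 1. INTRODUCTION

Database systems sample whole disk blocks because reading a block costs about as much as reading one of its tuples. How much a block reveals depends on the layout. For example, a $k$-bucket equi-depth histogram with constant variance-error needs about $k/b$ blocks if the tuples are placed at random, and about $k$ blocks if the table is sorted. An algorithm must discover where its input lies between these extremes. Since each sampling request has a large fixed cost, it should do so in few *phases*.

Chaudhuri, Motwani and Narasayya [2] double the sample until a cross-validation test succeeds. The 2PHASE algorithm of Chaudhuri, Das and Srivastava [1] measures the squared cross-validation error of a pilot sample, extrapolates it in inverse proportion to the sample size, and fetches the rest of the sample at once. Its analysis assumes that the bucket separators do not depend on the sample, and [1] leaves the removal of this assumption open. With fixed separators, two phases are indeed optimal up to a constant factor.

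In this paper, we show that the answer changes for equi-depth histograms. Fix a constant error target and let $k$ be large. Let $R^*$ be the number of blocks from which the usual sample histogram meets the target on the given layout, counted as at least $k/\beta$. The *overhead* of an algorithm is the worst ratio of its expected sample size to $R^*$.

Our main result is that every algorithm with $t$ phases has overhead $\Omega(\beta^{1/t}/(t^2\log k))$, whatever statistics it computes and however it chooses separators. A geometric schedule attains $O(\beta^{1/t})$ if any constant slack in the error is allowed. For fixed $t$, predicting the sample size can therefore gain at most a factor $O(\log k)$ over a schedule chosen in advance. When $b\ge\sqrt k$, the best two-phase overhead is $k^{1/4}$ up to a logarithmic factor. In the same range, a second construction shows that constant overhead needs $\Omega(\log k)$ phases, which is the order that doubling uses.

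The difficulty comes from blocks filled with a single value. If such values are rare in the table and the blocks form a small fraction of it, they hardly affect the histogram. If some of the values are frequent enough to fill several buckets, the sample must find them. Telling these cases apart resembles distinct-value estimation, and requires a pilot almost as large as the sample it is meant to predict.

We also answer the question of [1] for equi-depth histograms. On every layout, the extrapolated expected cross-validation error bounds the true error up to a constant factor and a small additive term. The reverse inequality fails, and extrapolation can ask for $\Omega(\beta)$ times too many blocks.

These results are asymptotic and worst-case. The first lower bound is informative only when $\beta^{1/t}$ exceeds $t^2\log k$. They do not conflict with the experiments of [1], which use $k=100$.

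Section 2 reviews related work. Section 3 gives the model and the lower bounds, and Section 4 gives the upper bounds. We conclude in Section 5.

## 2. RELATED WORK

Histogram construction from uniform samples goes back to Piatetsky-Shapiro and Connell [8], with sample-size bounds in [2, 3]. The block-level methods of [1, 2] are our starting point. Neither paper bounds the number of phases from below.

Two-stage estimation originates with Stein [10]. The closest recent work is that of Narayanan, Rozhoň, Tětek and Thorup [6]. They prove that a two-phase block-sampling algorithm for the mean is instance-optimal among algorithms that ignore block order. They also give nearly instance-optimal algorithms for quantiles and for learning a distribution in the $\ell_\infty$ and Kolmogorov–Smirnov distances. Those guarantees concern other error measures and place no limit on the number of phases. We know of no earlier lower bound on phases for block-sampled histograms.

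Tradeoffs between batches and samples are familiar for bandits. Perchet et al. [7] analyze geometric schedules, and Tuynman and Degenne [11] derive lower bounds from sequences of progressively harder instances. Our argument about phase boundaries follows this pattern. To hide the required sample size, we use Poissonization and moment matching, as developed for support-size estimation by Raskhodnikova et al. [9], Valiant and Valiant [12], and Wu and Yang [14]. The use of Chebyshev polynomials follows [14]. Our algorithm validates histograms with the collision statistic of Goldreich and Ron [4].

## 3. LOWER BOUNDS

### 3.1 Preliminaries

#### 3.1.1 Error Metric

A *block* is a list of $b$ real values, and a *layout* is a probability distribution on blocks. A sample consists of independent draws. A table gives the uniform distribution on its blocks, which is the with-replacement model of [1].

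An equi-depth histogram must be able to divide a frequent value among buckets. We therefore give each sampled tuple an independent uniform *tag* in $[0,1]$, and order the *keys* (value, tag) lexicographically. Let $P$ be the distribution of the key of a random tuple in a random block. It has no atoms.

A histogram $H$ consists of keys $s_1\le\dots\le s_{k-1}$, with $s_0=-\infty$ and $s_k=\infty$. Its buckets are $B_i=(s_{i-1},s_i]$, and it estimates each mass $p_i=P(B_i)$ as $1/k$. Its variance-error $\Delta(H)$ is given by

$$\Delta^2(H)=k\sum_{i=1}^k(p_i-1/k)^2=k\sum_{i=1}^kp_i^2-1. \tag{1}$$

Given $R$ blocks, with $r=Rb$ tuples and empirical distribution $\hat P$, the *sample histogram* $H_R$ takes $s_i$ to be the key of rank $\lceil ir/k\rceil$. For $i\le j$ it satisfies

$$\hat P\big((s_i,s_j)\big)\le \frac{j-i}{k}\le \hat P\big([s_i,s_j]\big). \tag{2}$$

#### 3.1.2 Problem Formulation

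Fix a target $\delta>0$ and a tolerance $\tau>0$. Constants, including $c$ and $C$, may depend on $\delta$ and $\tau$ only. We assume that $k$ exceeds such a constant. Logarithms are to base 2.

Put $\beta=\min\{b,\sqrt k\}$ and $R_0=\lceil k/\beta\rceil$. The *required sample size* of a layout is

$$R^*=\min\{R\ge R_0:\ E[\Delta^2(H_{R'})]\le\delta^2\text{ for all }R'\ge R\}.$$

The floor $R_0$ discounts two basic costs. It takes $k/b$ blocks to see $k$ tuples. It can also take order $\sqrt k$ blocks to notice a value of frequency $C/\sqrt k$, which alone ruins a histogram. The floor only strengthens our lower bounds.

An algorithm reads prefixes of an infinite sample, of lengths $0=Z_0<Z_1<Z_2<\cdots$. After reading $Z_i$ blocks, it uses them and its random coins either to choose $Z_{i+1}$ or to output a histogram. Each extension is a *phase*.

- The algorithm is **correct** if, on every layout, its output has $\Delta\le\tau$ with probability at least $2/3$.
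- It has **overhead** $\rho\ge1$ if, on every layout, it reads at most $\rho R^*$ blocks in expectation.

For comparison, suppose that the separators are fixed and only the bucket masses are estimated. Let $\sigma_i^2$ be the variance of the fraction of a block lying in $B_i$, and let $\sigma^2=\sum_i\sigma_i^2$. This is the *Hist_Badness* of [1], and $R$ blocks give expected squared error $k\sigma^2/R$.

The two-phase argument of [6] then applies. Half the squared distance between the bucket-fraction vectors of two blocks lies in $[0,1]$ and has mean $\sigma^2$. By Chebyshev's inequality, its average $\hat\sigma^2$ over $R_0$ pairs satisfies $\sigma^2\le2\hat\sigma^2+40/R_0$ with probability at least $0.9$. A second phase of $Ck(\hat\sigma^2+1/R_0)$ blocks suffices. The expected cost is $O(k\sigma^2+R_0)$, so the overhead is constant.

### 3.2 Partially Clustered Layouts

All our examples come from one family. A *partially clustered layout* has distinct *heavy values* $x_1,\dots,x_G\in[0,1]$ with weights $q_1,\dots,q_G>0$, a *filler weight* $d\ge0$ and a *guide weight* $\gamma\ge0$. Put $m=d+\gamma+\sum_gq_g$ and $W=1+m$. Blocks are drawn as follows.

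| Type | Probability | Contents |
|---|---|---|
| Mixed | $1/W$ | $b$ independent uniform values in $[0,1]$ |
| Filler | $d/W$ | $b$ copies of one uniform value in $[0,1]$ |
| Heavy, type $g$ | $q_g/W$ | $b$ copies of $x_g$ |
| Guide | $\gamma/W$ | $b$ independent uniform draws from $\{x_1,\dots,x_G\}$ |

The frequency of $x_g$ is $w_g=(q_g+\gamma/G)/W$. Define

$$\Psi=k\sum_{g\ne g'}w_gw_{g'}e^{-k|x_g-x_{g'}|/16},$$

$$\Phi_R=\begin{cases}k\sum_gq_g^2e^{-Rq_g/2}&\text{if }\gamma=0,\\[2pt] \big(k\sum_gw_g^2\big)\big(e^{-R\gamma/2}+G/(k\gamma)\big)&\text{if }\gamma>0.\end{cases}$$

Here $\Psi$ accounts for heavy values that share a bucket, and $\Phi_R$ for heavy values that the sample fails to divide.

Call a random partially clustered layout *scattered* if, given all the weights, its heavy values are independent and uniform in $[0,1]$. Integrating over their positions gives

$$E[\Psi\mid\text{weights}]\le32m^2. \tag{3}$$

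The next two lemmas identify easy and hard members of the family.

**LEMMA 1.** *There is a constant $\varepsilon\in(0,1/4]$ such that a partially clustered layout has $R^*\le R$ whenever $R\ge R_0/\varepsilon^2$ is an integer and $m,\Psi,\Phi_R\le\varepsilon$.*

PROOF. The hypotheses persist as $R$ grows, so it suffices to show $E[\Delta^2(H_R)]\le\delta^2/2$. Note that $r=Rb\ge k/\varepsilon^2$.

Let $V=k\sum_i(p_i-1/k)_+^2$. Negative deviations have size at most $1/k$, and all deviations sum to zero. Hence

$$k\sum_i(1/k-p_i)_+^2\le\sum_i(1/k-p_i)_+=\sum_i(p_i-1/k)_+\le\sqrt V.$$

Thus $E[\Delta^2]\le E[V]+\sqrt{E[V]}$. We show that $E[V]=O(\varepsilon)$ with an absolute implied constant.

Let $u_i$ be the length of the range of values in $[0,1]$ covered by $B_i$. Let $v_i$ be the mass of $B_i$ due to heavy values. Since $p_i\le u_i+v_i$,

$$V\le2k\sum_i(u_i-1/k)_+^2+2k\sum_iv_i^2.$$

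Moreover, $\sum_iv_i^2=\sum_{g,g'}w_gw_{g'}\pi_{gg'}$, where $\pi_{gg'}$ is the probability that two freshly tagged keys with values $x_g,x_{g'}$ share a bucket. By (2), two keys share a bucket only if at most $r/k$ sampled keys lie between them.

Let $N$ be the number of mixed blocks in the sample. Hoeffding's inequality gives $\Pr[N<R/2]\le e^{-R/8}$. Since $V\le k$ and $R\ge\sqrt k$, this event contributes at most $\varepsilon$ to $E[V]$. In the next two steps we condition on a value $N\ge R/2$ and put $n=Nb$.

*Uniform values.* The sum $\sum_i(u_i-1/k)_+^2$ is the probability that two fresh uniform values share a bucket and are more than $1/k$ apart. Its expectation is at most

$$2\int_{1/k}^1\Pr[\mathrm{Bin}(n,\ell)\le r/k]\,d\ell.$$

Put $\ell_0=r/(kn)\in[1/k,2/k]$. For $\ell=\ell_0+y$ with $y>0$, Chernoff's inequality bounds the integrand by $e^{-ny^2/(2\ell)}\le e^{-ny^2/(4\ell_0)}+e^{-ny/4}$. So $k$ times the integral is at most $(R/N-1)+O(\sqrt{k/r})$. Finally, $R/N-1\le2(R-N)/R$, and the latter has unconditional mean at most $2m$. This part contributes $O(\varepsilon)$.

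*Different heavy values.* Let $\ell=|x_g-x_{g'}|$. If $\ell\ge4/k$, then $n\ell\ge2r/k$, so $E[\pi_{gg'}]\le e^{-n\ell/8}\le e^{-k\ell/16}$. For every $\ell$ we therefore have $E[\pi_{gg'}]\le2e^{-k\ell/16}$. This part contributes $O(\Psi)$.

*A single heavy value.* We no longer condition on $N$. Suppose the sample has $n_g$ copies of $x_g$. Their tags and the two fresh tags are exchangeable, so

$$E[\pi_{gg}\mid n_g]\le\frac{2(r/k+1)}{n_g+1}\le\frac{4r}{k(n_g+1)}.$$

We use the inequality $E[1/(\mathrm{Bin}(n,p)+1)]\le1/(np)$.

If $\gamma=0$, then $n_g=bN_g$ with $N_g\sim\mathrm{Bin}(R,w_g)$. For $N_g\ge1$ we have $1/(n_g+1)\le2/(b(N_g+1))$. Hence $E[\pi_{gg}]\le e^{-Rq_g/2}+8/(kw_g)$, and $k\sum_gw_g^2E[\pi_{gg}]\le\Phi_R+8m$.

If $\gamma>0$, let $N'\sim\mathrm{Bin}(R,\gamma/W)$ count the guide blocks. Given a value $N'\ge1$, the mean of $1/(n_g+1)$ is at most $G/(bN')\le 2G/(b(N'+1))$. Hence $E[\pi_{gg}]\le e^{-R\gamma/2}+10G/(k\gamma)$, and $k\sum_gw_g^2E[\pi_{gg}]\le10\Phi_R$.

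All contributions are $O(\varepsilon)$, and a small enough $\varepsilon$ completes the proof. □

Fix this $\varepsilon$, and put $A=9(1+\tau^2)$.

**LEMMA 2.** *Let $X$ be a scattered layout with $\gamma=0$, and let $q>0$. Suppose that, with probability at least $0.95$, it has $m\le1$ and at least $A/(kq^2)$ heavy values of weight $q$. Then a correct algorithm reads more than $1/(100q)$ blocks of $X$ with probability at least $1/2$.*

PROOF. Condition on weights with the stated properties, and let $T=\lfloor1/(100q)\rfloor$. Each heavy value of weight $q$ occurs in the first $T$ blocks with probability at most $0.01$. With probability at least $0.98$, at least half of these values are unseen.

Given those blocks, their types and the algorithm's coins, the unseen values remain uniform. If the algorithm stops within $T$ blocks, then almost surely no separator has an unseen value. Each unseen value lies wholly in one bucket, so

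$$1+\Delta^2\ge k\cdot\frac{A}{2kq^2}\cdot\Big(\frac q2\Big)^2=\frac A8>1+\tau^2.$$

Thus the algorithm stops within $T$ blocks and succeeds with probability at most $0.07$. Since $2/3-0.07>1/2$, the claim follows. □

### 3.3 Failure of Cross-Validation

Filler blocks alone mislead cross-validation. Test $H_R$ against $R$ fresh blocks with empirical distribution $\hat P'$, and put

$$\Delta_{CV}^2(R)=k\sum_i\big(\hat P'(B_i)-1/k\big)^2.$$

This is the statistic of [1], up to rounding when $k$ does not divide $Rb$.

Let $f(I)$ be the fraction of a random block's keys lying in an interval $I$. Define $h(I)=E[f(I)^2]$ and $h(H)=\sum_ih(B_i)$. Then $h(H)\le1$, and $\sigma_i^2=h(B_i)-p_i^2$. Given $H_R$, the mean of $\Delta_{CV}^2(R)$ is $\Delta^2(H_R)+(k/R)\sum_i\sigma_i^2$. With (1), this gives

$$R\,E[\Delta_{CV}^2(R)]+1\ \ge\ k\,E[h(H_R)]. \tag{4}$$

**PROPOSITION 1.** *There is a layout with $R^*=O(k/\beta)$ on which $E[\Delta_{CV}^2(R)]\ge ck/R$ for every $R$.*

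PROOF. Take $d=\varepsilon$, with no heavy values or guides. Lemma 1 bounds $R^*$. For any histogram $H$, a fresh filler block almost surely lies in one bucket, so $h(H)\ge\varepsilon/2$. Now apply (4). □

On this layout, the expected squared cross-validation error reaches $\delta^2$ only after $\Omega(\beta R^*)$ blocks. We next bound what any other statistic could achieve.

### 3.4 A Lower Bound for $t$ Phases

**THEOREM 1.** *Fix $\delta,\tau>0$. For all sufficiently large $k$ and all $b,t\ge1$, every correct algorithm with at most $t$ phases has overhead*

$$\rho\ \ge\ c\,\frac{\min\{b,\sqrt k\}^{1/t}}{t^2\log k}.$$

We construct one hard layout that resembles an easier layout at each of several sample sizes. Each resemblance prevents the algorithm from taking a large step.

For $T\ge0$, let $\mathrm{next}(T)$ be the first $Z_i$ exceeding $T$, or $0$ if there is none. It is determined by the first $\lfloor T\rfloor$ blocks and the coins, and it is at most the number of blocks read.

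**LEMMA 3.** *Let $X,Y$ be random layouts whose first $\lfloor T\rfloor$ sampled blocks have laws within total variation distance $\alpha$. Suppose $\Pr[R^*(Y)>R]\le\alpha$. Then an algorithm with overhead $\rho$, run on $X$, satisfies $\Pr[\mathrm{next}(T)>\rho R/\alpha]\le3\alpha$.*

PROOF. On a layout with $R^*\le R$, Markov's inequality bounds the probability by $\alpha$. It is therefore at most $2\alpha$ on $Y$, and at most $3\alpha$ on $X$. □

The next lemma is a standard consequence of Chebyshev interpolation. Write $\|\omega\|$ for the total absolute mass of a signed measure $\omega=\omega^+-\omega^-$.

**LEMMA 4.** *Let $a>0$, let $J\ge1$ be an integer, and let $\mu$ be a finite measure on $(0,a)$. There is a finitely supported signed measure $\omega$ on $[a,2J^2a]$ that has the same moments of orders $0,\dots,J$ as $\mu$ and satisfies $\|\omega\|\le4\|\mu\|$.*

PROOF. Map $[a,(J^2+1)a]$ onto $[-1,1]$ by an increasing affine map. Let $z_0,\dots,z_J$ be the preimages of the points $\cos(i\pi/J)$, with Lagrange polynomials $L_i$. Setting $\omega\{z_i\}=\int L_i\,d\mu$ matches the moments.

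For $z\in(0,a)$, the signs of $L_i(z)$ alternate in $i$. So do the values $\pm1$ of the Chebyshev polynomial $Q_J$ at the nodes. Hence $\sum_i|L_i(z)|=|Q_J(y)|$, where $y\in[-1-2/J^2,-1]$ is the image of $z$. This is at most $Q_J(\cosh(2/J))=\cosh2<4$. □

PROOF OF THEOREM 1. For large constants $C_1,C_2$, set

$$\alpha=\frac1{20t},\qquad J=\lceil\log k\rceil,\qquad \lambda=C_1\rho t^2J.$$

Let $T_0=0$ and $T_j=\lambda^jR_0$ for $1\le j\le t$. It suffices to refute the assumption $(C_2\lambda)^t\le\beta$. Under this assumption, $t\le\log k$ and $\sqrt k\le T_t\le2k/C_2^t\le k$. Put

$$q=\frac1{100T_t},\qquad a_j=\frac1{100JT_j}\quad(1\le j<t).$$

Since $\lambda\ge J$, we have $a_1\ge\dots\ge a_{t-1}\ge q$.

*Step 1: The layouts.* For a finitely supported measure $\nu$ on $(0,\infty)$, define a scattered layout $\mathcal L(\nu,d)$ with filler weight $d$ and no guides. For each atom $z$ of $\nu$, it has an independent Poisson number of heavy values of weight $z$, with mean $\nu\{z\}/(kz^2)$. Then

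$$E\Big[\sum_gq_g\Big]=M(\nu):=\int\frac{d\nu(z)}{kz},\qquad E[\Phi_R]=\int e^{-Rz/2}\,d\nu(z).$$

Let $\nu_t$ be a point mass of size $2A$ at $q$. For $j=t-1,\dots,1$, let $\mu_j$ be the restriction of $\nu_{j+1}$ to $(0,a_j)$. Obtain $\omega_j$ from $\mu_j$ by Lemma 4 with $a=a_j$, and set $\nu_j=\nu_{j+1}+\omega_j^-$. Finally, put $\nu=\nu_1$ and

$$\nu'_j=\nu-\mu_j+\omega_j=(\nu_{j+1}-\mu_j)+\omega_j^++\sum_{i<j}\omega_i^-.$$

The last expression shows that $\nu'_j$ is nonnegative and supported on $[a_j,\infty)$. Its moments of orders $0,\dots,J$ equal those of $\nu$.

Each step multiplies the mass by at most 5, so $\|\nu'_j\|=\|\nu\|\le S:=5^tA$. All atoms lie in $[q,\infty)$. Hence $M(\nu)$ and $M(\nu'_j)$ are at most

$$\bar m:=\frac S{kq}\le200A\,(5/C_2)^t\le\frac{\varepsilon\alpha}{100},$$

where the last inequality holds for all $t$ once $C_2$ is large. Define

$$X=\mathcal L\big(\nu,\ \bar m-M(\nu)\big),\qquad Y_j=\mathcal L\big(\nu'_j,\ \bar m-M(\nu'_j)\big).$$

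Each of these layouts has $E[m]=\bar m$.

*Step 2: $X$ is hard.* The number of heavy values of weight $q$ is Poisson with mean at least $2A/(kq^2)\ge10^4$. It is at least half its mean with probability at least $0.99$. Also $\Pr[m>1]\le0.01$. By Lemma 2, the algorithm reads more than $T_t$ blocks of $X$ with probability at least $1/2$.

*Step 3: $Y_j$ is easy.* Markov's inequality and (3) give

$$\Pr[m>\varepsilon]\le\alpha/100,\qquad \Pr[m\le\varepsilon,\ \Psi>\varepsilon]\le32\bar m\le\alpha/12.$$

For $R=\lceil Ct/a_j\rceil$ with $C$ large, we have $R\ge R_0/\varepsilon^2$ and $E[\Phi_R]\le Se^{-Ra_j/2}\le\varepsilon\alpha/2$. So $\Pr[\Phi_R>\varepsilon]\le\alpha/2$. Lemma 1 now gives a constant $C_3$, independent of $C_1$, such that

$$\Pr[R^*(Y_j)>C_3tJT_j]\le\alpha. \tag{5}$$

*Step 4: $T_j$ blocks do not distinguish $X$ from $Y_j$.* Write $T=T_j$. Given the layout, draw a Poisson number of blocks with mean $2TW$. The counts of the block types are then independent Poisson variables, with means $2T$ times their weights.

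The mixed blocks have the same law under $X$ and $Y_j$, and are independent of the other blocks. Every other block holds a single value. By the marking theorem for Poisson processes, the values occupying exactly $i$ of these blocks, for $i=1,2,\dots$, form independent homogeneous Poisson processes on $[0,1]$. Under $X$ their rates are

$$\kappa_i=\int e^{-2Tz}\frac{(2Tz)^i}{i!}\,\frac{d\nu(z)}{kz^2}+2T\big(\bar m-M(\nu)\big)\mathbf 1_{\{i=1\}}.$$

Under $Y_j$ the rates $\kappa'_i$ have $\nu'_j$ in place of $\nu$. In both cases the block order and the tags are uniformly random. The two Poissonized samples are therefore within total variation distance $\sum_i|\kappa_i-\kappa'_i|$.

Expand $e^{-2Tz}(2Tz)^i/i!$ in powers of $z$. The linear term occurs only for $i=1$, and together with the filler term it contributes $2T\bar m$ in both cases. The terms of degrees $2,\dots,J+2$ cancel because the moments match. The absolute coefficients of $z^s$, summed over $i$, total at most $(4T)^s/s!$.

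The difference $\nu'_j-\nu$ has norm at most $5S$ and is supported on $(0,\Lambda]$, where $\Lambda=2J^2a_j$. Since $4T\Lambda=0.08J$, we have $(4T\Lambda)^l/l!\le(0.08e)^l\le4^{-l}$ for $l>J$. Thus

$$\sum_i|\kappa_i-\kappa'_i|\le\frac{5S(4T)^2}{k}\sum_{l>J}\frac{(4T\Lambda)^l}{l!}\le\frac{80ST^2}{k^3}\le\frac1k.$$

The last step uses $ST\le ST_t=k\bar m/100\le k/100$ and $T\le k$.

By Chebyshev's inequality, each Poissonized sample has fewer than $T$ blocks with probability at most $2/T\le2/\sqrt k$. The laws of the first $\lfloor T\rfloor$ blocks of $X$ and $Y_j$ are hence within distance $1/k+4/\sqrt k\le\alpha$.

*Step 5: The phases run out.* For large $C_1$, Lemma 3 and (5) show that on $X$,

$$\Pr[\mathrm{next}(T_j)>T_{j+1}]\le3\alpha\qquad(1\le j<t).$$

The same holds for $j=0$. There we take $Y$ to be the layout with only mixed blocks, which has $R^*\le\lceil R_0/\varepsilon^2\rceil$ by Lemma 1.

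With probability at least $1-3t\alpha=0.85$, none of these $t$ events occurs. In that case $Z_j\le T_j$ for every phase $j$ that is executed. Indeed, if $Z_j\le T_j$, then either $Z_{j+1}\le T_j$ or $Z_{j+1}=\mathrm{next}(T_j)\le T_{j+1}$. So the algorithm reads at most $T_t$ blocks with probability at least $0.85$, contradicting Step 2. □

### 3.5 A Lower Bound for Constant Overhead

For $b\ge\sqrt k$, Theorem 1 implies that constant overhead needs $\Omega(\log k/\log\log k)$ phases. Guide blocks give the exact order. A few of them let the sample histogram divide the heavy values, yet nothing signals their existence before the first one is drawn.

**THEOREM 2.** *Fix $\delta,\tau>0$. Let $k$ be sufficiently large and $b\ge\sqrt k$. Every correct algorithm with overhead $\rho$ uses, on some layout, at least $c\log k/\log(2\rho)$ phases in expectation.*

PROOF. Let $X$ be scattered, with $d=\gamma=0$ and with $G=\lceil k^{1/3}\rceil$ heavy values of weight $q=\sqrt{A/(kG)}=\Theta(k^{-2/3})$. Their total weight is $\Theta(k^{-1/3})$. By Lemma 2, the algorithm reads more than $k^{3/5}$ blocks of $X$ with probability at least $1/2$.

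Put $\alpha=1/12$. For $R_0\le T\le k^{3/5}$, obtain $Y$ from $X$ by setting $\gamma=\alpha/T$. A block of $Y$ that is not a guide is distributed as a block of $X$. The first $\lfloor T\rfloor$ blocks are therefore within distance $T\gamma=\alpha$.

In $Y$ we have $m=O(k^{-1/3})$, so (3) gives $\Pr[\Psi>\varepsilon]\le\alpha$. Since $\gamma\le Gq$, we also have $w_g\le2q$, and

$$\Phi_R\le4A\big(e^{-R/(24T)}+O(k^{-1/15})\big).$$

By Lemma 1, $R^*(Y)\le CT$ with probability at least $1-\alpha$, for a constant $C\ge1$.

Put $\lambda=12C\rho$. Lemma 3 gives $\Pr[\mathrm{next}(T)>\lambda T]\le1/4$ on $X$. Hence some phase ends in $(T,\lambda T]$ with probability at least $1/2-1/4$. Taking $T=R_0,\lambda R_0,\lambda^2R_0,\dots$ yields at least $\log(k^{3/5}/R_0)/\log\lambda$ disjoint intervals of this kind. Since $R_0=\lceil\sqrt k\rceil$, the claimed bound holds on average over $X$, and so for some realization. □

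*Finite tables.* Our examples use continuous values for convenience. Form a table by drawing $N$ blocks from such a layout, and let $N\to\infty$. Its key distribution function converges uniformly, and $k$ draws repeat a block with vanishing probability. Each $E[\Delta^2(H_R)]$ also converges, by the law of large numbers. Lemma 1 was proved with slack, and by Theorem 3 below only $R=O(k)$ can affect $R^*$. Both proofs inspect at most the first $k$ blocks, so they also apply to sufficiently large finite tables.

## 4. UPPER BOUNDS

### 4.1 Analysis with Sample-Dependent Separators

Proposition 1 shows that cross-validation can greatly overstate the error. We now show that extrapolating it cannot greatly understate the error. As in [1], the statement concerns expected squared errors.

**THEOREM 3.** *There is an absolute constant $C_0$ such that, for every layout and all integers $R_1\ge1$ and $R\ge2R_1$,*

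$$E[\Delta^2(H_R)]\ \le\ \frac{C_0k}{R}\,E[h(H_{R_1})]\ \le\ \frac{C_0}{R}\min\big\{k,\ R_1E[\Delta_{CV}^2(R_1)]+1\big\}.$$

Apply the distribution function of $P$ to all keys. Then $P$ is uniform on $[0,1]$, the mass of an interval is its length $|I|$, and (2) still holds. Almost surely no sampled key is rational, so endpoints of the grid and dyadic intervals below may be ignored.

Note that $h$ is superadditive: disjoint intervals $I_j\subseteq I$ satisfy $\sum_jh(I_j)\le h(I)$. We need two lemmas. The first uses standard symmetrization [13].

**LEMMA 5.** *For a fixed interval $I$ and a sample of $R$ blocks, let $D(I)$ be the supremum of $\big|\hat P(I')-|I'|\big|$ over intervals $I'\subseteq I$. Then $E[D(I)^2]\le64h(I)/R$.*

PROOF. Let $f_j$ be the function $f$ of the $j$th block, let $I_x=I\cap[0,x]$, and let $\xi_j$ be independent random signs. We have $D(I)\le2\sup_x\big|\hat P(I_x)-|I_x|\big|$. Symmetrization gives

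$$E[D(I)^2]\le\frac{16}{R^2}\,E\sup_x\Big|\sum_j\xi_jf_j(I_x)\Big|^2.$$

Choose $U_j$ uniformly among the keys of block $j$ in $I$, or arbitrarily if there are none. Given the blocks, $f_j(I)\mathbf 1_{\{U_j\le x\}}$ has mean $f_j(I_x)$. By Jensen's inequality, substituting it for $f_j(I_x)$ can only increase the right side.

Condition on the blocks and the $U_j$, and sort the $U_j$. The sums are now partial sums of independent centered variables. Doob's inequality bounds their expected squared maximum by $4\sum_jf_j(I)^2$, which has mean $4Rh(I)$. □

**LEMMA 6.** *Let $\mathcal I$ be a fixed family of disjoint intervals. Let $H$ be the sample histogram of any random collection of blocks whose empirical distribution satisfies $E[\hat P(I)]\le3/k$ for all $I\in\mathcal I$. Then $\sum_{I\in\mathcal I}h(I)\le5E[h(H)]$.*

PROOF. By (2), the separators cut $I$ into $n_I\le k\hat P(I)+2$ pieces. By Cauchy–Schwarz, the values of $h$ on these pieces sum to at least $h(I)/n_I$. Superadditivity gives $h(H)\ge\sum_Ih(I)/n_I$. Finally, $E[1/n_I]\ge1/E[n_I]\ge1/5$. □

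PROOF OF THEOREM 3. The second inequality follows from (4) and $h(H)\le1$. For the first, put $\bar h=E[h(H_{R_1})]$. We show that $\sum_i(|B_i|-1/k)^2$ has mean $O(\bar h/R)$, with an absolute implied constant. Call a bucket *short* if its length is at most $16/k$, and *long* otherwise.

*Short buckets.* Divide $[0,1]$ into cells $I_1,\dots,I_k$ of length $1/k$, and put $D_l=D(I_l)$. By (2), the error $\big||B_i|-1/k\big|$ is at most the sum of $D_l$ over the cells meeting $[s_{i-1},s_i]$.

At most $k\hat P(I_l)+2\le3+kD_l$ buckets lie inside $I_l$. Each has error at most $\min\{1/k,D_l\}$, so their squared errors total at most $4D_l^2$.

Every other short bucket meets at most 18 cells, and each cell meets at most two such buckets. By Cauchy–Schwarz, their squared errors total at most $36\sum_lD_l^2$. Lemmas 5 and 6 give $\sum_lE[D_l^2]\le320\bar h/R$, as required.

*Long buckets.* The interior of a long bucket $B$ contains a dyadic interval $I$ with $|I|\ge|B|/4>4/k$. By (2), $\hat P(I)\le1/k$. So the squared errors of the long buckets total at most

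$$16\sum_{I\text{ dyadic},\ |I|>4/k}|I|^2\,\mathbf 1_{\{\hat P(I)\le1/k\}}. \tag{6}$$

Split the sample into its first $\lfloor R/2\rfloor$ blocks and the rest, with empirical distributions $\hat P'$ and $\hat P''$. An interval counted in (6) has $\hat P'(I)\le3/k$ and $\hat P''(I)\le2/k\le|I|/2$.

The average of $n$ independent copies of a nonnegative variable with mean $\mu$ and second moment $\mu_2$ is at most $\mu/2$ with probability at most $e^{-n\mu^2/(8\mu_2)}$ [5]. Therefore

$$\Pr\big[\hat P''(I)\le|I|/2\big]\le e^{-y_I},\qquad y_I=\frac{R|I|^2}{16h(I)}.$$

Fix a dyadic interval $I^\circ$ and a number $y>0$. The maximal dyadic $I\subseteq I^\circ$ with $y_I\le y$ are disjoint, and each has $|I|^2\le16y\,h(I)/R$. The squared lengths of all dyadic subintervals of $I$, including $I$, sum to $2|I|^2$. Superadditivity now gives

$$\sum_{I\subseteq I^\circ}|I|^2e^{-y_I}=\int_0^\infty e^{-y}\sum_{I\subseteq I^\circ:\ y_I\le y}|I|^2\,dy\ \le\ \frac{32h(I^\circ)}R.$$

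Condition on the first part of the sample. Let $\mathcal I$ consist of the maximal dyadic intervals with $|I|>4/k$ and $\hat P'(I)\le3/k$. These are disjoint, and every interval counted in (6) lies in one of them. The second part of the sample is independent of the first, so the conditional mean of (6) is at most $(512/R)\sum_{I\in\mathcal I}h(I)$.

Choose $R_1$ blocks of the first part uniformly without replacement. Conditionally, their empirical distribution has mean $\hat P'$, so Lemma 6 applies to $\mathcal I$. Unconditionally, their histogram is distributed as $H_{R_1}$. Hence $E\big[\sum_{I\in\mathcal I}h(I)\big]\le5\bar h$, which completes the proof. □

### 4.2 The BATCH Algorithm

By Proposition 1, an economical algorithm needs a test other than cross-validation. Equation (1) supplies one, since $\Delta^2$ is determined by the probability that two independent tuples share a bucket. This probability can be estimated from $O(\sqrt k)$ blocks on any layout.

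Our algorithm, shown in Figure 1, runs a doubling schedule with this test and fetches several levels of the schedule in each phase. It uses $\theta=(\tau^2-\delta^2)/3$, $\ell=\lceil\log\beta\rceil$, and integer constants $n_0$ and $K$ chosen below.

> **Algorithm BATCH**
>
> **Input:** $t$, the maximum number of phases.
>
> Divide the levels $0,\dots,\ell$ into consecutive groups of $g=\lceil(\ell+1)/t\rceil$, the last possibly smaller. In each phase, fetch all blocks for the next group and process its levels in order.
>
> **At a level $l<\ell$:**
> 1. Build $n_0$ candidate sample histograms, each from $2^lR_0$ fresh blocks.
> 2. Take one random tuple from each of $K2^lR_0$ further blocks.
> 3. For each candidate, compute the fraction $\hat\chi$ of pairs of these tuples that share a bucket.
> 4. If some candidate has $k\hat\chi-1\le\delta^2+2\theta$, return it.
>
> **At level $\ell$:** return the sample histogram of $K2^\ell R_0$ fresh blocks.

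*Figure 1: Equi-depth histogram construction in at most $t$ phases*

**THEOREM 4.** *Fix $\tau>\delta>0$. For every $t\ge1$, BATCH is correct, uses at most $t$ phases, and has overhead $O(\beta^{1/t})$.*

PROOF. There are at most $t$ groups. For the analysis, imagine that the blocks for all levels are drawn in advance.

Fix a candidate at level $l$, and put $\chi=\sum_ip_i^2\ge1/k$ and $v=K2^lR_0$. The $v$ test keys are independent draws from $P$. Thus $E[\hat\chi]=\chi$, and counting overlapping pairs gives

$$\mathrm{Var}(\hat\chi)\le\frac{4\sum_ip_i^3}{v}+\frac{4\chi}{v^2}\le\chi^2\Big(\frac{4\sqrt k}{v}+\frac{4k}{v^2}\Big)\le\frac{8\chi^2}{K2^l}.$$

Here we used $\sum_ip_i^3\le\chi^{3/2}$ and $R_0\ge\sqrt k$.

Call the estimate *accurate* if $|\hat\chi-\chi|\le\zeta\chi$, where $\zeta=\theta/(1+\tau^2)$. By (1), an accurate estimate accepts a candidate with $\Delta^2\le\delta^2+\theta$ and rejects one with $\Delta>\tau$.

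Choose $n_0$ so that $(\delta^2/(\delta^2+\theta))^{n_0}\le1/8$. Then choose $K$ so that $16n_0/(K\zeta^2)\le1/8$ and $C_0/(K\tau^2)\le1/8$.

By Chebyshev's inequality and a union bound, all estimates at all levels are accurate with probability at least $7/8$. Level $\ell$ uses at least $Kk$ blocks. By Theorem 3 and Markov's inequality, its histogram has $\Delta>\tau$ with probability at most $1/8$. So BATCH is correct.

For the cost, let $l^*$ be the least integer with $2^{l^*}R_0\ge R^*$, so that $2^{l^*}R_0\le2R^*$. At a level $l^*\le l<\ell$, Markov's inequality shows that some candidate has $\Delta^2\le\delta^2+\theta$ with probability at least $7/8$. Each such level therefore returns with probability at least $3/4$, independently of earlier levels.

The level $L$ at which BATCH returns satisfies $\Pr[L\ge l^*+i]\le4^{-i}$, and hence $E[2^L]\le2^{l^*+1}$. The algorithm fetches at most $(n_0+K)R_02^{L+g}$ blocks, and $2^g\le8\beta^{1/t}$. Its expected cost is $O(\beta^{1/t}R^*)$. □

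Taking $t=\lceil\log\beta\rceil+1$ gives constant overhead. For $b\ge\sqrt k$, this matches Theorem 2.

## 5. CONCLUSIONS

For equi-depth histograms with constant error targets $\tau>\delta$, the best overhead with a fixed number $t$ of phases is $\min\{b,\sqrt k\}^{1/t}$, up to a factor $O(\log k)$. When $b\ge\sqrt k$, constant overhead takes $\Theta(\log k)$ phases, although two suffice for fixed separators. The extrapolation behind 2PHASE remains safe in expectation, up to constants, when the separators are sample quantiles. When $b$ grows polynomially with $k$, however, every correct two-phase method oversamples some layout by a polynomial factor.

We have not closed the logarithmic gap between Theorems 1 and 4, which matters most when $b$ is small compared with $k$. The tradeoff for error targets that shrink with $k$ also remains open, as does the analysis of maxdiff histograms.
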